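\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\renewcommand{\d}{\,\textnormal{d}}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Copulas: improved bounds for Fr\'echet classes and two cases of sharpness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We improve the pointwise bounds of Durante, Klement and Quesada-Molina for trivariate copulas with three given bivariate marginals, and we determine the exact range of values in two cases. If the marginals have $\frac1{15}$--Lipschitz densities, the old and the new bounds coincide and are attained at every point. If the marginals all equal a Gaussian copula with correlation in $(0,1)$, the new bounds are attained at $(u,u,u)$ for all sufficiently small $u$, while the old lower bound is asymptotically too small by a factor of $3$.
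\end{abstract}

\section{Introduction}

The dependence between two random variables is often known much better than the dependence among three. One then wants to know how small and how large a joint probability can be when the laws of all three pairs are prescribed. In terms of copulas, three compatible bivariate copulas $C_{12}$, $C_{13}$, $C_{23}$ are given, and one looks for the range of $\widetilde C(\mathbf u)$ as $\widetilde C$ runs through their \textit{Fr\'echet class} $\F(C_{12},C_{13},C_{23})$.

The problem goes back to Dall'Aglio (1959). R\"uschendorf (1991) obtained bounds by conditioning and by inequalities of Bonferroni type, and Joe (1997, Theorem 3.11) gave bounds in terms of the numbers $C_{ij}(u_i,u_j)$. Durante, Klement and Quesada-Molina (2007, Theorem 5.3; 2008) replaced the latter by bounds $C_L$ and $C_U$, which are the best explicit general bounds known to us. They did not decide whether these are attained. The exact range can be described by duality, as an optimization over triples of functions of two variables (see (Gladkov et al., 2020)). Explicit solutions, however, mostly concern pairwise independent variables (Rodr\'iguez-Lallena and \'Ubeda-Flores, 2004; Gladkov et al., 2020; Gvozdev and Kolesnikov, 2026), or classes with only one element.

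In this paper we:
\begin{itemize}
\item[(i)] give bounds $D_L$ and $D_U$ such that $C_L\le D_L\le\widetilde C\le D_U\le C_U$ for every compatible triple (Theorem \ref{T:bounds});
\item[(ii)] prove that both pairs of bounds are pointwise best possible when the $C_{ij}$ have densities that are $\frac1{15}$--Lipschitz in each variable (Theorem \ref{T:lip}), and that no H\"older condition of exponent less than $1$ makes $C_L$ best possible (Example \ref{X:holder});
\item[(iii)] prove that, for three equal Gaussian copulas with correlation $\rho\in(0,1)$, the bounds $D_L$ and $D_U$ are best possible at $(u,u,u)$ for $u\le u_0(\rho)$ (Theorem \ref{T:gauss}). In this case $D_L>C_L$ at $(u,u,u)$ for every $u\in(0,\frac12)$, and $D_L/C_L\to3$ as $u\to0$ (Proposition \ref{P:three}).
\end{itemize}
The proof of (i) is short, and the main work is the construction of the extremal copulas in (ii) and (iii). Some assumption is needed for these, since the new bounds are not sharp for every triple (Example \ref{X:rigid}). In the language of risk management, (iii) gives the exact range of the probability that three rare defaults occur together when only the pairs are known to follow a common Gaussian model with positive correlation.

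Section \ref{S:pre} fixes the notation and Section \ref{S:bounds} contains the new bounds. Lipschitz densities are treated in Section \ref{S:lip}, and Gaussian copulas in Section \ref{S:gauss}.

\section{Preliminaries}\label{S:pre}

An \textit{$n$--copula} is the distribution function of a probability measure on $[0,1]^n$ with uniform univariate marginals. We write $W_2(x,y)=(x+y-1)^+$, $M_2(x,y)=\min\{x,y\}$ and $\Pi_2(x,y)=xy$. The class $\F(C_{12},C_{13},C_{23})$ consists of the $3$--copulas with $2$--marginals $C_{12},C_{13},C_{23}$, and these are \textit{compatible} if the class is not empty. All sets are Borel sets, and $\{i,j,k\}=\{1,2,3\}$.

Let $C_{ji}$ be the transpose of $C_{ij}$, let $\mu_{ij}$ be the measure of $C_{ij}$, and let $K_{ij}$ be its Markov kernel, so that $\mu_{ij}(A\times B)=\int_A K_{ij}(x,B)\d x$. On the boundary of the unit cube a $3$--copula is determined by its $2$--marginals, so we always take $\mathbf u\in(0,1)^3$. For a given $j$, put
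\begin{equation}\label{E:xi}
\xi(x)=K_{ji}(x,[0,u_i]),\qquad \zeta(x)=K_{jk}(x,[0,u_k]).
\end{equation}
The bounds of Durante et al.\ (2007, Theorem 5.3) can then be written as
\begin{align}
C_L(\mathbf u)&=\max_j\max\Big\{\int_0^{u_j}W_2(\xi,\zeta),\ C_{ik}(u_i,u_k)-\int_{u_j}^1M_2(\xi,\zeta)\Big\},\label{E:CL}\\
C_U(\mathbf u)&=\min_j\min\Big\{\int_0^{u_j}M_2(\xi,\zeta),\ C_{ik}(u_i,u_k)-\int_{u_j}^1W_2(\xi,\zeta)\Big\}.\label{E:CU}
\end{align}

\begin{defn}
A \textit{cell} is a box $Q=B_1\times B_2\times B_3$ in which each $B_i$ is either the lower interval $[0,u_i]$ or the upper interval $(u_i,1]$. It is \textit{even} or \textit{odd} according to the number of its upper intervals.
\end{defn}

If $\widetilde C\in\F(C_{12},C_{13},C_{23})$ and $\widetilde C(\mathbf u)=t$, then the mass of $Q$ is
\[
p_Q(t)=\begin{cases}
t&\text{if all intervals are lower},\\
C_{ij}(u_i,u_j)-t&\text{if only $B_k$ is upper},\\
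u_i-C_{ij}(u_i,u_j)-C_{ik}(u_i,u_k)+t&\text{if only $B_i$ is lower},\\
1-\sum_iu_i+\sum_{i<j}C_{ij}(u_i,u_j)-t&\text{if all intervals are upper}.
\end{cases}
\]
We use this formula for every real $t$, and we set
\[
d_{Q,i}(x)=K_{ij}(x,B_j)+K_{ik}(x,B_k)-1,\qquad w_Q=\max_i\int_{B_i}d_{Q,i}^+ .
\]

\begin{lem}\label{L:old}
We have
\[
C_L(\mathbf u)=\max_{Q\text{ even}}\{w_Q-p_Q(0)\},\qquad C_U(\mathbf u)=\min_{Q\text{ odd}}\{p_Q(0)-w_Q\}.
\]
\end{lem}
\begin{proof}
Fix $j$ and consider the four cells with $B_j=[0,u_j]$. With integrals over $B_j$, their masses are $t$, $\int\xi-t$, $\int\zeta-t$ and $\int(1-\xi-\zeta)+t$. The corresponding functions $d_{Q,j}$ are $\xi+\zeta-1$, $\xi-\zeta$, $\zeta-\xi$ and $1-\xi-\zeta$. Hence the inequality $p_Q(t)\ge\int d_{Q,j}^+$ is equivalent to $t\ge\int W_2(\xi,\zeta)$ for each of the two even cells, and to $t\le\int M_2(\xi,\zeta)$ for each of the two odd ones. For $B_j=(u_j,1]$ the same holds with $C_{ik}(u_i,u_k)-t$ in place of $t$ and with the parities exchanged. Now compare with \eqref{E:CL} and \eqref{E:CU}.
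\end{proof}

\section{Bounds for the Fr\'echet class}\label{S:bounds}

By Lemma \ref{L:old}, the bounds $C_L$ and $C_U$ record the mass that a single coordinate forces into a cell. We add up the contributions of the three coordinates and subtract their possible overlaps. For a cell $Q=B_1\times B_2\times B_3$ and sets $R_i\subseteq B_i$, let
\[
J_Q(R_1,R_2,R_3)=\sum_i\int_{R_i}d_{Q,i}-\sum_{i<j}\mu_{ij}(R_i\times R_j).
\]
Let $\beta_Q$ be the supremum of $J_Q$ over all such sets, and define
\[
D_L(\mathbf u)=\max_{Q\text{ even}}\{\beta_Q-p_Q(0)\},\qquad D_U(\mathbf u)=\min_{Q\text{ odd}}\{p_Q(0)-\beta_Q\}.
\]

\begin{thm}\label{T:bounds}
For every $\widetilde C\in\F(C_{12},C_{13},C_{23})$ and every $\mathbf u\in(0,1)^3$,
\[
C_L(\mathbf u)\le D_L(\mathbf u)\le\widetilde C(\mathbf u)\le D_U(\mathbf u)\le C_U(\mathbf u).
\]
More precisely, let $\mu$ be the measure of $\widetilde C$, let $Q$ be a cell, and let $R_i\subseteq B_i$ and $T_i=B_i\setminus R_i$. Then
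\begin{equation}\label{E:slack}
\mu(Q)=J_Q(R_1,R_2,R_3)+\mu(E),\qquad
E=\prod_iT_i\ \cup\ \Big(\prod_iT_i^c\setminus\prod_iB_i^c\Big).
\end{equation}
\end{thm}
\begin{proof}
For real numbers $b_i$ and $r_i$, expansion of the products gives
\[
\prod_i(b_i-r_i)+\prod_i(1-b_i+r_i)-\prod_i(1-b_i)
=\prod_ib_i-\sum_ir_i(b_j+b_k-1)+\sum_{i<j}r_ir_j .
\]
Take $b_i=\mathbf 1_{B_i}(x_i)$ and $r_i=\mathbf 1_{R_i}(x_i)$. The left-hand side becomes $\mathbf 1_E$, and integration with respect to $\mu$ yields \eqref{E:slack}. Thus $p_Q(\widetilde C(\mathbf u))\ge\beta_Q$ for every cell, which proves the two inner inequalities. The choice $R_i=B_i\cap\{d_{Q,i}>0\}$, $R_j=R_k=\emptyset$ shows that $\beta_Q\ge w_Q$. The outer inequalities now follow from Lemma \ref{L:old}.
\end{proof}

\begin{exmp}
Let $C_{ij}=\frac23\Pi_2+\frac13W_2$ for all pairs. These copulas are compatible: list $U,1-U,V$ in random order, where $U$ and $V$ are independent and uniform. At $\mathbf u=(\frac14,\frac14,\frac14)$ we have $\xi=\zeta=\frac16+\frac13\mathbf 1_{[3/4,1]}$, so $C_U(\mathbf u)=\frac1{24}$. For $Q=(\frac14,1]^3$ and $R_i=(\frac14,\frac12]$ we find $p_Q(0)=\frac38$ and $J_Q=3\cdot\frac16-3\cdot\frac1{24}=\frac38$. Hence $D_U(\mathbf u)=0$.
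\end{exmp}

\begin{rem}
Theorem \ref{T:bounds} rests on Boole's formula for the probability that all or none of three events occur. Joe (1997) applies it to the intervals $B_i$, whereas we optimize it over arbitrary subsets $T_i$. For bounds of Bonferroni type in general see (R\"uschendorf, 1991). For finite contingency tables, the use of arbitrary unions of categories appears in the generalized shuttle algorithm of Dobra and Fienberg (2001).
\end{rem}

\section{Fr\'echet class of copulas with Lipschitz densities}\label{S:lip}

We start with an elementary estimate.

\begin{lem}\label{L:lip}
Let $\alpha\ge0$ be a $\Lambda$--Lipschitz function with integral $p$ on an interval of length $b$. Then $|\alpha-p/b|\le\min\{\Lambda b/2,\sqrt{2\Lambda p}\}$.
\end{lem}
\begin{proof}
The first bound follows by averaging $|\alpha(x)-\alpha(y)|\le\Lambda|x-y|$ over $y$. For the second, choose $x_0$ with $\alpha(x_0)=p/b$. Then
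\[
(\alpha(x)-\alpha(x_0))^2\le|\alpha(x)^2-\alpha(x_0)^2|\le\int2\alpha|\alpha'|\le2\Lambda p.\qedhere
\]
\end{proof}

\begin{thm}\label{T:lip}
Suppose that $C_{12}$, $C_{13}$ and $C_{23}$ have densities $c_{ij}$ that are Lipschitz in each variable with constant $L=\frac1{15}$. Then they are compatible and, for every $\mathbf u\in(0,1)^3$,
\[
\{\widetilde C(\mathbf u):\widetilde C\in\F(C_{12},C_{13},C_{23})\}=[D_L(\mathbf u),D_U(\mathbf u)]=[C_L(\mathbf u),C_U(\mathbf u)].
\]
\end{thm}
\begin{proof}
Lemma \ref{L:lip} gives $|c_{ij}-1|\le\frac1{30}$. Therefore $c_{12}+c_{13}+c_{23}-2$ is a density, and it has the required marginals. By Theorem \ref{T:bounds}, it suffices to take $t\in[C_L(\mathbf u),C_U(\mathbf u)]$ and to construct an element of the class with $\widetilde C(\mathbf u)=t$. We write $p_Q=p_Q(t)$ and denote the length of $B_i$ by $b_i$.

\smallskip
\textit{Step 1: univariate marginals for each cell.} Fix $j$ and $B_j$, and let $\xi,\zeta$ be as in \eqref{E:xi}. By \eqref{E:CL} and \eqref{E:CU}, there is a constant $\tau\in[0,1]$ such that the integral over $B_j$ of
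\[
\omega=(1-\tau)W_2(\xi,\zeta)+\tau M_2(\xi,\zeta)
\]
equals $t$ if $B_j$ is lower, and $C_{ik}(u_i,u_k)-t$ if $B_j$ is upper. To the four cells $Q$ with this side $B_j$ we assign functions $\alpha_{Q,j}$ on $B_j$: we take $\omega$ if $B_i$ and $B_k$ are both lower, $\xi-\omega$ if only $B_i$ is, $\zeta-\omega$ if only $B_k$ is, and $1-\xi-\zeta+\omega$ if neither is. Then $\alpha_{Q,j}\ge0$ and $\int\alpha_{Q,j}=p_Q$. If $Q$ and $Q'$ differ only in the $k$--th side, then
\begin{equation}\label{E:sum}
\alpha_{Q,j}+\alpha_{Q',j}=K_{ji}(\cdot,B_i).
\end{equation}

We claim that
\begin{equation}\label{E:lipalpha}
\alpha_{Q,j}\text{ is Lipschitz with constant }\min\{L,\ b_i/7,\ b_k/7\}.
\end{equation}
Put $\xi_Q=K_{ji}(\cdot,B_i)$ and $\zeta_Q=K_{jk}(\cdot,B_k)$. These are Lipschitz with constants $L\min\{b_i,1-b_i\}$ and $L\min\{b_k,1-b_k\}$. Since $x-W_2(x,y)=M_2(x,1-y)$, the function $\alpha_{Q,j}$ is a convex combination of $W_2(\xi_Q,\zeta_Q)$ and $M_2(\xi_Q,\zeta_Q)$. This gives the constant $L$. Next, either $M_2(\xi_Q,\zeta_Q)\equiv\xi_Q$, or $\zeta_Q<\xi_Q$ somewhere, in which case $b_k\le\frac{31}{29}b_i$. Likewise, either $W_2(\xi_Q,\zeta_Q)\equiv0$, or $1-\zeta_Q<\xi_Q$ somewhere, in which case $1-b_k\le\frac{31}{29}b_i$. So both functions are Lipschitz with constant $\frac{60}{29}Lb_i<b_i/7$. Exchanging $i$ and $k$ completes the proof of \eqref{E:lipalpha}.

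\smallskip
\textit{Step 2: the error of a product.} Put the density $\alpha_{Q,1}\alpha_{Q,2}\alpha_{Q,3}/p_Q^2$ on each cell $Q$. Here and below, the terms belonging to a cell with $p_Q=0$ are read as $0$. Consider a \textit{face} $B_i\times B_j$ in one of the three coordinate planes, say $F=B_1\times B_2$. Let $Q$ and $Q'$ be the two cells that project onto $F$, labelled so that $p_Q\ge p_{Q'}$. We say that $F$ is \textit{assigned} to $Q$. On $F$ define
\[
m_F=\frac{\alpha_{Q,1}\alpha_{Q,2}}{p_Q},\qquad r_F=c_{12}-m_F-\frac{\alpha_{Q',1}\alpha_{Q',2}}{p_{Q'}} .
\]
By \eqref{E:sum}, $r_F$ has integral zero in each of its two variables. We show that
\begin{equation}\label{E:third}
m_F>0\quad\text{and}\quad|r_F|\le m_F/3 .
\end{equation}

Write $P=p_Q/(b_1b_2)$, $\alpha_{Q,1}=b_2(P+h_1)$ and $\alpha_{Q,2}=b_1(P+h_2)$, and define $P',h_1',h_2'$ in the same way for $Q'$. Then $P+P'$ is the mean $\bar c$ of $c_{12}$ on $F$, so $P+P'\ge\frac{29}{30}$ and $P\ge\frac{29}{60}$. Lemma \ref{L:lip} and \eqref{E:lipalpha} give
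\[
|h_1|,|h_2|\le\frac1{14},\qquad \frac{|h_1h_2|}{P}\le\frac{L^2}{4P}\le\frac1{435},\qquad
\frac{|h_1'h_2'|}{P'}\le\min\Big\{\frac{L^2}{4P'},2L\Big\}.
\]
In particular, $m_F=(P+h_1)(P+h_2)/P\ge P-\frac17$. Let $\bar c_1(x)$ be the mean of $c_{12}(x,\cdot)$ on $B_2$, and $\bar c_2(y)$ the mean of $c_{12}(\cdot,y)$ on $B_1$. By \eqref{E:sum}, $h_i+h_i'=\bar c_i-\bar c$, and therefore
\[
r_F=(c_{12}-\bar c_2)-(\bar c_1-\bar c)-\frac{h_1h_2}{P}-\frac{h_1'h_2'}{P'} .
\]
Each of the two brackets is at most $L/2$ in absolute value, by Lemma \ref{L:lip}. If $P'\ge L$, then $|r_F|\le\frac54L+\frac1{435}<0.09$ and $m_F>0.34$. If $P'<L$, then $P\ge0.9$, so $|r_F|\le3L+\frac1{435}<0.21$ and $m_F>0.75$. This proves \eqref{E:third}.

\smallskip
\textit{Step 3: correction.} On each cell $Q$ set
\[
\widetilde c=\frac{\alpha_{Q,1}\alpha_{Q,2}\alpha_{Q,3}}{p_Q^2}\Big(1+\sum_{F\text{ assigned to }Q}\frac{r_F}{m_F}\Big).
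\]
The sum has at most three terms, so $\widetilde c\ge0$ by \eqref{E:third}. The contribution of $F=B_i\times B_j$ is $r_F(x_i,x_j)\alpha_{Q,k}(x_k)/p_Q$. It adds $r_F$ to the $(i,j)$--marginal on $F$, and it changes neither the other two $2$--marginals nor the mass of $Q$. Hence $\widetilde c$ has the $2$--marginals $c_{ij}$ and gives mass $p_Q$ to each cell. Its copula satisfies $\widetilde C(\mathbf u)=t$.
\end{proof}

We have not tried to optimize the constant $\frac1{15}$. The Lipschitz exponent, on the other hand, cannot be lowered, whatever the constant.

\begin{exmp}\label{X:holder}
Fix $\gamma\in(0,1)$. For small $s>0$ put $h=s^{(1+\gamma)/2}$ and $g(x)=h\sin(2\pi x/s)\mathbf 1_{[0,s]}(x)$, and let all three marginals have the density
\[
c(x,y)=1+g(x)(1-2y)+(1-2x)g(y).
\]
The $\gamma$--H\"older norm of $c-1$ is $O(hs^{-\gamma})$, which tends to $0$ with $s$. For small $s$ we have $\frac23\le c\le2$, so the marginals are compatible, as in the proof above. At $\mathbf u=(\frac12,\frac12,\frac12)$ we have $\xi=\zeta=\frac12+\frac g4$, and \eqref{E:CL} gives $C_L(\mathbf u)=hs/(2\pi)$. The choice $Q=[0,\frac12]^3$, $R_i=[0,\frac s2]$ gives
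\[
D_L(\mathbf u)\ge3C_L(\mathbf u)-\tfrac32s^2=(3-o(1))\,C_L(\mathbf u)\qquad(s\to0).
\]
\end{exmp}

Without any assumption, the new bounds may also fail to be sharp. The next example adapts a standard construction, of Ruzsa--Szemer\'edi type, of graphs in which each edge lies in exactly one triangle.

\begin{exmp}\label{X:rigid}
Let $n$ be an odd prime. Divide $[0,1]$ into $n^2$ equal intervals and label them by $\mathbb F_n^2$. Choose $X\in\mathbb F_n^2$ and $S\in\mathbb F_n$ independently and uniformly. Then choose $U_1,U_2,U_3$ independently and uniformly in the intervals labelled $X$, $X+(S,S^2)$ and $X+2(S,S^2)$. Let $C_{ij}$ be the copula of $(U_i,U_j)$.

The equation $(s,s^2)+(t,t^2)=2(r,r^2)$ forces $s=t$. So, for every element of the Fr\'echet class, the labels satisfy $X_3=2X_2-X_1$, and all elements agree at the grid points. On the other hand, the estimate for quadratic Gauss sums and Parseval's identity show that $\mu_{ij}(A\times B)$ differs from the area of $A\times B$ by at most $n^{-1/2}$, for all $A$ and $B$. Thus $D_L$ and $D_U$ are within $O(n^{-1/2})$ of the bounds for $(\Pi_2,\Pi_2,\Pi_2)$, which Theorem \ref{T:lip} identifies. At grid points tending to $(\frac12,\frac12,\frac12)$ we obtain $D_U-D_L\to\frac14$ as $n\to\infty$.
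\end{exmp}

\section{Fr\'echet class of three Gaussian copulas}\label{S:gauss}

Fix $\rho\in(0,1)$ and put $\sigma=\sqrt{1-\rho^2}$. In this section all three marginals equal the Gaussian copula $G_\rho$, and $\mathbf u=(u,u,u)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We transform each coordinate by $\Phi^{-1}$, so that each pair has the symmetric density
\[
f(x,y)=\varphi(x)\kappa(x,y),\qquad\kappa(x,y)=\frac1\sigma\,\varphi\Big(\frac{y-\rho x}{\sigma}\Big).
\]
We write $\kappa(x,A)=\int_A\kappa(x,y)\d y$ and
\[
a=\Phi^{-1}(u),\qquad B=(-\infty,a],\qquad N=(a,\infty),\qquad g(y)=\frac{f(a,y)}{\sqrt{f(a,a)}} .
\]
Comparing exponents, we see that
\begin{equation}\label{E:tp}
f(y,z)f(x,x)=f(x,y)f(x,z)\exp\big(\rho(y-x)(z-x)/\sigma^2\big).
\end{equation}

We need three lemmas.

\begin{lem}\label{L:load}
There is $a_1=a_1(\rho)<0$ such that, for $x\le a_1$ and $y,z\ge x$,
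\[
\int_{-\infty}^x\frac{f(w,y)f(w,z)}{\varphi(w)\,\kappa(w,(x,\infty))}\d w\le\frac1{24}\,\frac{f(x,y)f(x,z)}{f(x,x)} .
\]
\end{lem}
\begin{proof}
For $w\le x\le y$, \eqref{E:tp} gives $f(w,y)\le f(x,w)f(x,y)/f(x,x)$, and the same holds for $z$. So it suffices to show that
\[
\int_{-\infty}^x\frac{f(x,w)}{f(x,x)}\cdot\frac{\kappa(w,x)}{\kappa(w,(x,\infty))}\d w\longrightarrow0\qquad(x\to-\infty).
\]
Let $x<0$ and $w=x-t$. The first factor is at most $e^{-t^2/(2\sigma^2)}$. The second equals $\sigma^{-1}H(((1-\rho)x+\rho t)/\sigma)$, where $H=\varphi/(1-\Phi)$. The function $H$ is increasing, grows at most linearly, and vanishes at $-\infty$. Dominated convergence applies.
\end{proof}

\begin{lem}\label{L:bulk}
Let $I$ be $B$ or $N$, and let $\ell$ be a symmetric function on $I^2$ with $0\le\ell(y,z)\le g(y)g(z)/6$. Then there is a nonnegative function on $I^3$ whose three $2$--marginals all equal $f-\ell$ on $I^2$.
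\end{lem}
\begin{proof}
Expand the exponential in \eqref{E:tp} with $x=a$. Since $(y-a)(z-a)\ge0$ on $I^2$, we get
\[
(f-\ell)(y,z)=e(y,z)+\sum_{n\ge1}g_n(y)g_n(z),\qquad e(y,z)=g(y)g(z)-\ell(y,z),
\]
where $g_n(y)$ is a positive multiple of $g(y)|y-a|^n$. The $n$--th term is the common $2$--marginal of $g_n(x)g_n(y)g_n(z)/\int_Ig_n$. For the remaining term put $e_1(y)=\int_Ie(y,z)\d z$, $e_0=\int_Ie_1$ and $c(y,z)=e_0\,e(y,z)/(e_1(y)e_1(z))$. Then $c\ge(5/6)^2>2/3$. Hence
\[
e_0^{-2}e_1(x)e_1(y)e_1(z)\,\big(c(x,y)+c(x,z)+c(y,z)-2\big)
\]
is nonnegative, and its $2$--marginals equal $e$. Now add these functions.
\end{proof}

The third lemma produces the set that will be optimal in Theorem \ref{T:bounds}. It is a union of infinitely many intervals.

\begin{lem}\label{L:set}
There are $\Lambda>0$ and $a_2<0$, depending only on $\rho$, with the following property. For every $a\le a_2$ there is a sequence $a=r_0>r_1>\cdots$ tending to $-\infty$ such that, with
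\[
T=\bigcup_{j\ge0}(r_{2j+1},r_{2j}],\qquad s=2\cdot\mathbf 1_T-1,\qquad\Delta(x)=\int_\R\kappa(x,y)s(y)\d y,
\]
the following statements hold.
\begin{itemize}
\item[(a)] The zeros of $\Delta$ are $r_1,r_2,\dots$, and $s(x)\Delta(x)=-|\Delta(x)|$ for $x\le a$.
\item[(b)] For $x\le a$ and $t\ge0$,
\[
\kappa(x,\{|\Delta|\le t\})\le\Lambda t,\qquad\kappa\big(x,\{|\Delta|\le t\}\cap(-\infty,x]\big)\le\frac{t}{40\Lambda}.
\]
\end{itemize}
\end{lem}
\begin{proof}
Let $a<0$ with $|a|$ large. For $\mathbf v=(v_j)_{j\ge0}$ with $|v_j|\le1$, define $r_0=a$ and $r_{j+1}=(r_j+v_j)/\rho$. By induction,
\[
r_j-r_{j+1}\ge2\delta:=((1-\rho)|a|-1)/\rho .
\]
Define $T$, $s$ and $\Delta$ as in the statement, and put $h(t)=\Delta(t/\rho)$. Thus $h$ is the convolution of $s$ with the centred normal density of variance $\sigma^2$.

If $r_j$ is a term of the sequence nearest to $t$, then $s(y)=(-1)^j\operatorname{sgn}(r_j-y)$ for almost all $y\in(t-\delta,t+\delta)$. With $h_j(t)=(-1)^j(2\Phi((r_j-t)/\sigma)-1)$, it follows that
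\[
|h(t)-h_j(t)|\le4\Phi(-\delta/\sigma),\qquad|h'(t)-h_j'(t)|\le4\varphi(\delta/\sigma)/\sigma .
\]
Both errors tend to $0$ as $a\to-\infty$. Hence there is $c_0>0$, depending only on $\rho$, such that the following holds for large $|a|$ and all $\mathbf v$. On each interval $[r_j-1,r_j+1]$ we have $|h'|\ge c_0$, and $h$ has exactly one zero $r_j+v_j^*$ there. Outside these intervals, $|h|\ge c_0$.

The map $\mathbf v\mapsto\mathbf v^*$ is continuous in the product topology. Indeed, coordinatewise convergence of $\mathbf v$ implies convergence of each $r_j$, hence of $s$ almost everywhere and of $h$ locally uniformly, and the zeros converge because they are unique. By the Schauder--Tychonoff theorem the map has a fixed point, which we now take. Then $r_j+v_j^*=\rho r_{j+1}$, so the zeros of $\Delta$ are $r_1,r_2,\dots$, and all are simple. As $\Delta(x)\to-1$ for $x\to\infty$, (a) follows.

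Let $I$ be an interval of length $1$. For large $|a|$, the interval $\rho I$ meets at most one of the intervals $[r_j-1,r_j+1]$. So $I\cap\{|\Delta|\le t\}$ has measure at most $\Lambda_0t$, where $\Lambda_0=2/(\rho c_0)$: for $t<c_0$ use $|h'|\ge c_0$, and for $t\ge c_0$ the bound is trivial. The maxima of $\kappa(x,\cdot)$ on the unit intervals with endpoints in $\rho x+\mathbb Z$ have sum at most $1+1/\sigma$. This gives the first part of (b) with $\Lambda=\Lambda_0(1+1/\sigma)$. For $x\le a$, the maxima on the intervals $[x-n-1,x-n]$, $n\ge0$, have sum at most $\sum_{n\ge0}\sigma^{-1}\varphi(((1-\rho)|a|+n)/\sigma)$. This tends to $0$ as $a\to-\infty$, which gives the second part.
\end{proof}

\begin{thm}\label{T:gauss}
For every $\rho\in(0,1)$ there is $u_0\in(0,\frac12)$ such that, for $0<u\le u_0$ and $\mathbf u=(u,u,u)$,
\[
\{\widetilde C(\mathbf u):\widetilde C\in\F(G_\rho,G_\rho,G_\rho)\}=[D_L(\mathbf u),D_U(\mathbf u)].
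\]
Moreover, $D_U(\mathbf u)=G_\rho(u,u)$ and, with $T$ from Lemma \ref{L:set} and $R=B\setminus T$,
\begin{equation}\label{E:value}
D_L(\mathbf u)=3\int_R\big(2\kappa(x,B)-1\big)\varphi(x)\d x-3\iint_{R^2}f .
\end{equation}
\end{thm}
\begin{proof}
Let $a\le\min\{a_1,a_2\}$ be so negative that $\Phi(((1-\rho)a+1)/\sigma)\le\frac1{10}$. Then
\begin{equation}\label{E:near}
\kappa(x,(-\infty,x+1])\le\tfrac1{10}\qquad(x\le a).
\end{equation}
For an integrable function $q\ge0$ on $\R^3$ that is symmetric in its last two variables, put
\begin{gather}
\bar q(x,y,z)=q(x,y,z)+q(y,x,z)+q(z,x,y),\qquad\ell(x,y)=\int q(w,x,y)\d w,\nonumber\\
e(x,y)=f(x,y)-\int q(x,y,z)\d z-\int q(y,x,z)\d z-\ell(x,y).\label{E:e}
\end{gather}
These three functions are symmetric, and the $2$--marginals of $\bar q$ equal $f-e$.

\smallskip
\textit{Step 1: the upper bound.} Take $q=f(x,y)f(x,z)/(\varphi(x)\kappa(x,N))$ on $B\times N^2$ and $q=0$ elsewhere. Then $e=0$ on $B\times N$, $e=f$ on $B^2$, and $e=f-\ell$ on $N^2$, where $\ell(y,z)\le g(y)g(z)/24$ by Lemma \ref{L:load}. Add to $\bar q$ the functions on $B^3$ and $N^3$ given by Lemma \ref{L:bulk}. The result is a density with $2$--marginals $f$ that gives mass $G_\rho(u,u)$ to $B^3$. Since $D_U(\mathbf u)\le C_U(\mathbf u)\le G_\rho(u,u)$, the bound $D_U(\mathbf u)$ equals $G_\rho(u,u)$ and is attained.

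\smallskip
For the lower bound, call $(x,y,z)$ \textit{monochromatic} if $s(x)=s(y)=s(z)$. For $Q=B^3$ and $R_i=R$, the set $E$ in \eqref{E:slack} consists of the monochromatic points outside $N^3$. We shall construct a density with $2$--marginals $f$ that vanishes on $E$. Its copula then satisfies
\[
\widetilde C(\mathbf u)=J_Q(R,R,R)\le\beta_Q\le D_L(\mathbf u)\le\widetilde C(\mathbf u).
\]
This gives \eqref{E:value} and, since the Fr\'echet class is convex, the whole theorem.

\smallskip
\textit{Step 2: a construction from left to right.} Fix $n\ge1$. Partition $\R$ into $(-\infty,a-n]$, consecutive intervals of length $2^{-n}$ closed on the right, and $N$. Write $x\prec y$, or $y\succ x$, if $x$ lies in an earlier member of the partition than $y$. We construct $q$ so that it vanishes unless $x\in(a-n,a]$ and $x\prec y,z$, and so that
\begin{equation}\label{E:dom}
0\le q(x,y,z)\le4f(x,y)f(x,z)/\varphi(x).
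\end{equation}
For such $q$, Lemma \ref{L:load} with $x=\min\{a,y,z\}$ and \eqref{E:tp} give
\begin{equation}\label{E:ell}
\ell\le f/6\ \text{ on }\R^2,\qquad\ell(y,z)\le g(y)g(z)/6\ \text{ on }N^2 .
\end{equation}

We define $q(x,\cdot,\cdot)$ by induction on the interval containing $x\in(a-n,a]$. The function $\ell(x,\cdot)$ involves only $q(w,\cdot,\cdot)$ with $w\prec x$, so it is already known and obeys \eqref{E:ell}. For $y\succ x$ put $m(y)=f(x,y)-\ell(x,y)$, and split $\{y:y\succ x\}$ into
\[
V_x=\big\{y\succ x:\ s(y)\ne s(x),\ |\Delta(y)|\ge|\Delta(x)|/(10\Lambda)\big\}
\]
and the remainder $V_x'$. Let $\nu$ and $\nu'$ be the integrals of $m$ over $V_x$ and $V_x'$. By Lemma \ref{L:set},
\begin{equation}\label{E:small}
\kappa(x,\{s\ne s(x)\})=\frac{1+|\Delta(x)|}2,\qquad
\kappa\Big(x,\Big\{|\Delta|<\frac{|\Delta(x)|}{10\Lambda}\Big\}\Big)\le\frac{|\Delta(x)|}{10}.
\end{equation}
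Together with \eqref{E:near}, this gives $\kappa(x,V_x)\ge\frac3{10}$, and so $\nu\ge\frac56\cdot\frac3{10}\varphi(x)=\varphi(x)/4$. Set
\[
q(x,y,z)=m(y)m(z)\cdot\begin{cases}
1/\max\{\nu,\nu'\}&\text{on }(V_x\times V_x')\cup(V_x'\times V_x),\\
(\nu-\nu')^+/\nu^2&\text{on }V_x\times V_x,
\end{cases}
\]
and $q(x,y,z)=0$ for all other $(y,z)$. Then \eqref{E:dom} holds, and the induction continues.

The function $q$ vanishes at monochromatic points. The integral $\int q(x,y,z)\d z$ equals $m(y)$ for $y\in V_x$, and $m(y)\nu/\max\{\nu,\nu'\}$ for $y\in V_x'$. With \eqref{E:ell}, it follows that $0\le e\le f$ on $\R^2$, and that
\begin{equation}\label{E:out}
\int_{y\succ x}e(x,y)\d y=(\nu'-\nu)^+\qquad(a-n<x\le a).
\end{equation}

\smallskip
\textit{Step 3: the error does not grow.} We claim that
\begin{equation}\label{E:flow}
\int_{y\succ x}e(x,y)\d y\le\int_{y\not\succ x}e(x,y)\d y\qquad(a-n<x\le a).
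\end{equation}
Put $\theta(y)=-s(x)s(y)$, so that $\int f(x,y)\theta(y)\d y=\varphi(x)|\Delta(x)|$. The sum $e(x,y)+\int q(x,y,z)\d z$ equals $m(y)$ for $y\succ x$, and $e(x,y)$ otherwise. Multiplying \eqref{E:e} by $\theta(y)$ and integrating, we therefore get
\begin{multline}\label{E:balance}
\int_{y\succ x}m(y)\theta(y)\d y+\int_{y\not\succ x}e(x,y)\theta(y)\d y\\
=\varphi(x)|\Delta(x)|-\iint q(w,x,z)\big(\theta(w)+\theta(z)\big)\d w\d z .
\end{multline}
Suppose that the last integrand is positive. Then $s(w)=s(z)$, so $z\notin V_w$. As $q(w,x,z)>0$, we must have $x\in V_w$, which implies $w<x$ and $|\Delta(w)|\le10\Lambda|\Delta(x)|$. Since $\int q(w,x,z)\d z\le f(w,x)=\varphi(x)\kappa(x,w)$, Lemma \ref{L:set}(b) bounds the double integral from above by
\[
2\varphi(x)\cdot\frac{10\Lambda|\Delta(x)|}{40\Lambda}=\tfrac12\varphi(x)|\Delta(x)| .
\]
On the left of \eqref{E:balance}, the second part of \eqref{E:small} gives
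\[
\int_{y\succ x}m\theta=\nu-\nu'+2\int_{V_x'\cap\{\theta=1\}}m\le\nu-\nu'+\tfrac15\varphi(x)|\Delta(x)| .
\]
Since $e\ge0$ and $\theta\le1$, we conclude that $\nu'-\nu\le\int_{y\not\succ x}e(x,y)\d y$. In view of \eqref{E:out}, this proves \eqref{E:flow}.

\smallskip
\textit{Step 4: passage to the limit.} The interval containing $x$ contributes at most $2^{-n}\varphi(x)/\sigma$ to the right-hand side of \eqref{E:flow}. For $x\le a-n$ we have $\int e(x,y)\d y\le\varphi(x)$. Let $t\le a$ be an endpoint of the partition, and integrate these inequalities over $x\le t$. The integrals of $e$ over $\{x\prec y,\ y\le t\}$ and over $\{y\prec x,\ x\le t\}$ cancel by symmetry, and we are left with
\begin{equation}\label{E:cut}
\iint_{x\le t<y}e(x,y)\d x\d y\le\Phi(a-n)+2^{-n}/\sigma .
\end{equation}

Now let $n\to\infty$. The majorant in \eqref{E:dom} is integrable, so by the Dunford--Pettis theorem a subsequence of the functions $q$ converges weakly in $L^1(\R^3)$. We denote the limit by $q$ again. The associated functions $\ell$ and $e$ converge weakly too. Hence, almost everywhere, $q$ is nonnegative, is symmetric in its last two variables and vanishes at monochromatic points, $e$ is nonnegative, and \eqref{E:ell} holds. By \eqref{E:cut}, $e$ vanishes almost everywhere on $(-\infty,t]\times(t,\infty)$ whenever $a-t$ is a nonnegative dyadic rational. By symmetry, $e=0$ almost everywhere outside $N^2$.

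On $N^2$ we have $e=f-\ell$, and Lemma \ref{L:bulk} provides a nonnegative function on $N^3$ with these $2$--marginals. Its sum with $\bar q$ is a density with $2$--marginals $f$ that vanishes on $E$.
\end{proof}

\begin{rem}
Steps 2 and 4 first use up the pairs with a coordinate in the tail and leave a small perturbation to be absorbed in $N^3$. This plan is modelled on the iterative absorption method for graph decompositions (Barber et al., 2016). The expression $c_{12}+c_{13}+c_{23}-2$, used in Theorem \ref{T:lip} and Lemma \ref{L:bulk}, is the classical additive model with no three-way interaction in the sense of Lancaster.
\end{rem}

We finish by comparing the two lower bounds.

\begin{prop}\label{P:three}
Let all three marginals equal $G_\rho$, $\rho\in(0,1)$, and let $\mathbf u=(u,u,u)$. Then $D_L(\mathbf u)>C_L(\mathbf u)$ for every $u\in(0,\frac12)$. As $u\to0$, with $a=\Phi^{-1}(u)$,
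\[
\min_{\widetilde C\in\F(G_\rho,G_\rho,G_\rho)}\widetilde C(\mathbf u)=D_L(\mathbf u)\sim3\,C_L(\mathbf u)\sim\frac{3\rho^3}{\pi\sigma a^2}\exp\Big(-\frac{a^2}{2\rho^2}\Big).
\]
\end{prop}
\begin{proof}
Let $u<\frac12$, $Q=B^3$ and $b=a/\rho<a$. The function
\[
d(x)=2\kappa(x,B)-1=2\Phi(\rho(b-x)/\sigma)-1
\]
is positive exactly for $x<b$. The two terms in \eqref{E:CL} are $\int_Bd^+\varphi$ and $2G_\rho(u,u)-u=\int_Bd\,\varphi$. Hence $C_L(\mathbf u)=\int_{-\infty}^bd(x)\varphi(x)\d x$. For $r\le a$,
\[
J_Q\big((-\infty,b],(-\infty,r],\emptyset\big)=C_L(\mathbf u)+\int_{-\infty}^r\big(\kappa(y,(b,\infty))-2\kappa(y,N)\big)\varphi(y)\d y .
\]
Since $b<a$, the ratio $\kappa(y,(b,\infty))/\kappa(y,N)$ tends to infinity as $y\to-\infty$. So the last integral is positive for sufficiently negative $r$, and $D_L(\mathbf u)>C_L(\mathbf u)$.

The substitution $x=b-t/|b|$ and dominated convergence give
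\[
C_L(\mathbf u)\sim\sqrt{\frac2\pi}\,\frac{\rho\,\varphi(b)}{\sigma b^2}\int_0^\infty te^{-t}\d t=\frac{\rho^3}{\pi\sigma a^2}\,e^{-b^2/2}.
\]
For $u\le u_0$, Theorem \ref{T:gauss} shows that $D_L(\mathbf u)$ is the minimum, and \eqref{E:value} gives $D_L(\mathbf u)\le3C_L(\mathbf u)$. Taking $R_i=(-\infty,b]$, we get
\[
D_L(\mathbf u)\ge3C_L(\mathbf u)-3\iint_{x+y\le2b}f\ge3C_L(\mathbf u)-3e^{-b^2/(1+\rho)} .
\]
The last term is $o(C_L(\mathbf u))$ because $1+\rho<2$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Barber, B., K\"uhn, D., Lo, A., Osthus, D. (2016). Edge-decompositions of graphs with high minimum degree. \textit{Adv. Math.} 288, 337--385.
\item Dall'Aglio, G. (1959). Sulla compatibilit\`a delle funzioni di ripartizione doppia. \textit{Rend. Mat.} 18, 385--413.
\item Dobra, A., Fienberg, S.E. (2001). Bounds for cell entries in contingency tables induced by fixed marginal totals with applications to disclosure limitation. \textit{Statist. J. United Nations ECE} 18, 363--371.
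\item Durante, F., Klement, E.P., Quesada-Molina, J.J. (2007). Copulas: compatibility and Fr\'echet classes. arXiv:0711.2409.
\item Durante, F., Klement, E.P., Quesada-Molina, J.J. (2008). Bounds for trivariate copulas with given bivariate marginals. \textit{J. Inequal. Appl.} 2008, Article ID 161537.
\item Gladkov, N.A., Kolesnikov, A.V., Zimin, A.P. (2020). The multistochastic Monge--Kantorovich problem. arXiv:2008.07926.
\item Gvozdev, D.V., Kolesnikov, A.V. (2026). On pairwise independent and strongly correlated random variables. arXiv:2611.20365.
\item Joe, H. (1997). \textit{Multivariate Models and Dependence Concepts}. Chapman \& Hall, London.
\item Rodr\'iguez-Lallena, J.A., \'Ubeda-Flores, M. (2004). Compatibility of three bivariate quasi-copulas: applications to copulas. In: \textit{Soft Methodology and Random Information Systems}. Springer, Berlin.
\item R\"uschendorf, L. (1991). Bounds for distributions with multivariate marginals. In: \textit{Stochastic Orders and Decision under Risk}. IMS Lecture Notes Monogr. Ser. 19, 285--310.
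\end{list}}

\end{document}
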